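# Soft Dynamic Programming among Obstacles: Safety and Its Price

Claude

*Autonomous unpublished manuscript*

Soft dynamic programming (DP) replaces the maximum over actions by a generalized mean of order $p$. It was proposed as a way to keep a robot off narrow ridges, but its convergence theory does not say where the robot goes at finite $p$. This paper answers that question for planar grid worlds with fatal cliffs and at most $k$ interior obstacles of arbitrary shape. Let $\gamma$ be the discount factor, put $L=(1-\gamma^p)^{-1/2}$, and charge each step $1/\min(\text{clearance},L)$. Every greedy route incurs at most $C_k$ times the least possible charge, plus a term that is $O_k(\log 2L)$ and is bounded unless some obstacle is tiny. The route is at most $C_kL$ times longer than a shortest route. This order is sharp for every $k\ge1$, whereas the standard argument gives $L^2$. With no limit on the number of obstacles, the bound on the charge fails.

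## 1 Introduction

Singh [12] motivated soft DP with a robot whose fastest route leaves no room for error. He proved that the soft values $V_p^*$ exist and increase to $V^*$, and that their greedy policies are optimal for large $p$. These results describe how the brittle solution is recovered. They leave open what is gained by stopping short of it.

I ask what the soft route optimizes in that navigation problem, and how much time it loses. Up to a constant factor and a small additive term, it minimizes a clearance-weighted length already used in motion planning. The index $p$ sets the distance $L$ beyond which extra clearance is ignored. The worst-case slowdown is of order $L$, which is about $1/\sqrt{p(1-\gamma)}$ when $\gamma^p$ is near 1.

Obstacles give the robot a choice between a ridge and a detour, and they also cause the mathematical difficulty. Where competing routes have similar values, $V_p^*$ has saddles and long, almost level valleys. There the robot can move while gaining almost nothing. The proofs use planarity to count such places, and then bound the time spent in each.

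## 2 Navigation Tasks

A *world* is a finite, nearest-neighbor connected set $\Omega\subset\mathbb Z^2$ of *safe* cells, with a goal $g\in\Omega$. The other cells form the *cliff*. Cliff cells that touch, even diagonally, belong to the same component. One component is infinite, and the others are *islands*.

The four actions move the robot one cell north, south, east or west. Stepping onto the cliff leads to an absorbing state. The goal is absorbing and pays $1-\gamma$ per step, and all other payoffs are zero. Thus $V^*(x)=\gamma^{d(x)}$, where $d(x)$ is the length of a shortest safe route to $g$.

Fix $p\ge1$ and $0<\gamma<1$. Put $\beta=\gamma^p$, $L=(1-\beta)^{-1/2}$ and $u=(V_p^*)^p$. If $P$ averages over the four neighbors, Singh's fixed point equation becomes

$$u=\beta Pu\ \text{ on }\Omega\setminus\{g\},\qquad u(g)=1,\qquad u=0\ \text{ on the cliff}.\tag{1}$$

A *greedy route* $\Gamma$ always moves to a neighbor with the largest $u$, breaking ties arbitrarily. Each step multiplies $u$ by at least $1/\beta$, so the route repeats no cell and ends at $g$. Since $u(x)\ge(\beta/4)^{d(x)}$, its number of steps from $x$ satisfies

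$$|\Gamma|\le\Big(1+\frac{\log4}{\log(1/\beta)}\Big)d(x)=O(L^2)\,d(x).\tag{2}$$

Let $\rho(y)$ be the Euclidean distance from $y$ to the cliff, and let $\ell=\min(\rho,L)$. The *exposure* of a route $\sigma=(x^0,\dots,x^T)$ is

$$W(\sigma)=\sum_{i<T}\frac1{\ell(x^i)} .$$

Let $W^*(x)$ be the least exposure of a safe route from $x$ to $g$. Without the cap $L$, this is the lattice form of a path-quality measure of Wein, van den Berg and Halperin [16], for which special approximation algorithms have been designed [1].

Equation 1 is a linearly solvable problem in the sense of Todorov [14]. For $\beta=1$ it is the harmonic planner of Connolly, Burns and Weiss [5]. For $p=1$ the route is greedy for the random policy's values, a rule that is often successful in experiments [9]. Jing and Meister [8] prove that such greedy ascent reaches the goal, and Steinerberger [13] asks for length bounds for a related spectral method. I know of no earlier bound for worlds with islands that improves on the order $L^2$ in Equation 2.

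In a simply connected continuous domain without discounting, gradient lines of the Green function are hyperbolic geodesics (see [4]), and these are nearly shortest [6]. That description is lost when islands are present. The relation between the decay of Green functions and clearance-weighted distance is also classical [3]. It concerns values, and does not limit how long a route stays where the values are flat.

### 2.1 Facts about $\beta$-Harmonic Functions

Call $h$ *$\beta$-harmonic* where $h=\beta Ph$. Below, $c$ and $C$ are positive absolute constants, $C_k$ depends only on $k$, and $B(y,r)$ is a closed disc.

**Assumption 1.** $\beta\ge1/2$. Otherwise $|\Gamma|\le3d$ by Equation 2 and $1\le\ell\le\sqrt2$, so Theorems 1 and 2 are immediate.

Under Assumption 1, the values of $u$ at adjacent safe cells differ by a factor of at most 8. Define $\kappa>0$ by $\cosh\kappa=2/\beta-1$. The functions $e^{\pm\kappa x_i}$, $i=1,2$, are $\beta$-harmonic. Also $c\le\kappa L\le C$, and $\kappa L\to2$ as $\beta\to1$.

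**Fact 1.** (Regularity) Let $h$ be $\beta$-harmonic in a disc of radius $R\le L$. In the concentric disc of radius $R/2$, its $j$th differences are $O_j(R^{-j}\max|h|)$ for large $R$. If $h\ge0$, its values there agree within a factor $C$.

These are the standard estimates [10, §6.3], applied to the harmonic function $h(x)\cos(\omega x_3)$ on $\mathbb Z^3$, where $\cos\omega=3-2/\beta$.

**Fact 2.** (Beurling estimate [10, §6.8]) Suppose a cliff component meets $B(y,r)$, $r\ge1$, and leaves $B(y,R)$. The probability that simple random walk from $y$ leaves $B(y,R)$ before hitting the component tends to 0 with $r/R$, uniformly.

**Fact 3.** (Interpolation [7]) A discrete harmonic function on a finite square agrees inside it with a polynomial that is discrete harmonic on $\mathbb Z^2$.

**Fact 4.** (Monotone paths) Call $v=u/h$ a *ratio* if $h$ is positive on $\mathbb Z^2$ and $\beta$-harmonic on $\Omega$. For any ratio, each safe cell $y$ is joined to $g$ within $\{v\ge v(y)\}$, and to the cliff within $\{v\le v(y)\}$.

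*Proof:* At a safe cell other than $g$, $v$ is a positively weighted average of its neighboring values. At $g$ it is at least that average. If the component of $y$ in the first set missed $g$, its maximum would propagate from neighbor to neighbor forever, which is impossible in a finite set. The same argument with minima handles the second set. ∎

## 3 The Routes of Soft DP

Until Theorem 3, all worlds have at most $k$ islands. Define the *scale* of a safe cell by

$$s(y)=\min\{\ell(y),\max(1,|y-g|)\}.$$

This function is 1-Lipschitz. By Fact 1 and the factor 8, adjacent safe cells satisfy

$$|\log u(z)-\log u(y)|\le C/s(y).\tag{3}$$

Call $y$ *ordinary* if $s(y)=L$, or if a cliff component of diameter at least $s(y)$ lies within distance $3s(y)$. Otherwise call $y$ *exceptional*. *Mark* the goal and one cell of each island. Every exceptional $y$ is within $2s(y)$ of a marked cell.

The proofs use *blow-ups*. Take a sequence of tasks, cells $y_n$, and radii $R_n\le s(y_n)$ with $R_n\to\infty$. Rescale by $x\mapsto(x-y_n)/R_n\in\mathbb C$, and pass to subsequences freely. Then $R_n/L_n\to\mu\in[0,1]$. The goal and each cliff component converge in the Hausdorff metric of the Riemann sphere, each to a point or a nondegenerate continuum.

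Let $\mathcal O\subset\mathbb C$ be the component containing 0 of the complement of these limits. It contains the open unit disc. By Fact 1, $u_n/u_n(y_n)$ converges on $\mathcal O$ to a function $U>0$ with $\Delta U=4\mu^2U$.

Write $|\nabla u|(y)$ for the largest absolute difference across an edge at $y$. Suppose $R_n|\nabla u_n|/M_n$ is locally bounded on a subdomain of $\mathcal O$ containing 0. Apply Fact 1 to the differences of $u_n$. It shows that $(u_n-u_n(y_n))/M_n$ converges, with all difference quotients, to a real-analytic *profile* $F$, and that

$$\Delta F=\chi U,\qquad \chi=\lim\frac{4u_n(y_n)R_n^2}{L_n^2M_n}\ge0.\tag{4}$$

Near a point $b$ of the sphere, write $\zeta=z-b$, or $\zeta=1/z$ if $b=\infty$.

### 3.1 Structural Results

Counting critical points through level sets is classical; see Alessandrini [2] and, for graphs, Tutte [15]. Proposition 1 gives two forms that survive approximation.

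Extend each ratio $v$ bilinearly to the plane. Draw each cliff component as a connected set by joining touching cells with segments. These segments never meet an edge between safe cells.

A *pass* of $v$ with center $y$, level $t$ and margin $\eta$ consists of four segments from $y$ to cells of $B(y,s(y)/20)$. In cyclic order they are alternately *upper* and *lower*, and they satisfy:

- $\log v\ge t-\eta$ on the upper segments, and $\log v\ge t+4\eta$ at their outer ends;
- $\log v\le t+\eta$ on the lower segments, and $\log v\le t-4\eta$ at their outer ends.

**Proposition 1.** (Planarity)

(a) In a blow-up, let $b$ have a punctured neighborhood in $\mathcal O$. Let $v_n$ be ratios and $M_n>0$. Suppose that $(v_n-t_n)/M_n$ converges there, locally uniformly, to $\operatorname{Re}(\alpha\zeta^j)+o(|\zeta|^j)$, with $\alpha\ne0$ and $j\ge1$. Then $j\le k+1$.

(b) A ratio has at most $k^2$ pairwise disjoint passes of a given margin.

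*Proof:* (a) The limit is alternately positive and negative on $2j$ short rays from $b$. Choose a circle $|\zeta|=\delta$ on which its modulus is smaller than at all their outer ends, and cut the rays at this circle. For large $n$ the same inequalities hold for $v_n-t_n$, with the outer ends moved to cells.

By Fact 4, extend the positive rays to $g$ and the negative rays to the cliff. Neither the extensions nor the cliff meet the circle. If $j\ge k+2$, two negative rays reach the same cliff component. Two positive rays that separate them are joined through $g$. We obtain disjoint curves on one side of the circle that join interlaced pairs of its points, which is impossible.

(b) By Fact 4, extend the upper segments of each pass to a closed curve through $g$. Extend the lower segments to a curve with both ends on the cliff. These two curves meet only at the center, where they cross. Recall that two closed plane curves cannot cross exactly once.

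For each $t'$, identify cliff components that are joined within $\{\log v\le t'\}$. The resulting partition coarsens as $t'$ grows, so it changes at no more than $k$ levels. The two ends of a lower curve are identified at level $t+\eta$. They are not identified below $t-\eta$, for that would give a closed curve crossing the upper curve once. So every pass has its level within $\eta$ of a level $t_0$ at which the partition changes.

Consider the passes attached to one $t_0$. Their upper curves have $\log v\ge t_0-2\eta$, and $\log v\ge t_0+3\eta$ on the extensions. The mirror inequalities hold for the lower curves. Hence the upper curve of one pass misses the lower curves of the others.

Regard the lower curves as edges of a multigraph on the cliff components. A cycle would cross the upper curve of any of its edges exactly once. So there is no cycle, and there are at most $k$ edges. ∎

**Proposition 2.** (Profiles) In any blow-up:

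(a) If $\mu>0$, or if some cliff component has a nondegenerate limit, then $U$ is not constant.

(b) Let $F$ be a nonconstant profile defined on a punctured neighborhood of $b$, with $\mu=0$ if $b=\infty$. Then $|\nabla F|$ is not $O(|\zeta|^{k+3})$.

(c) Along a subsequence, some choice of $M_n$ gives a nonconstant profile on the open unit disc.

*Proof:* (a) The case $\mu>0$ is clear, so let $\mu=0$ and suppose $U\equiv1$. The boundary of $\mathcal O$ is infinite, since otherwise $\mathcal O$ would omit only finitely many points. Choose finite boundary points $b_1,\dots,b_{2k+4}$ that lie on nondegenerate limits. Choose bounded continuous functions $\phi_i$ with $\phi_i(b_j)=\delta_{ij}$.

For simple random walk $X$, with cliff hitting time $\tau$, put

$$h_{n,i}(x)=E_x\big[\beta_n^\tau\,\phi_i((X_\tau-y_n)/R_n)\big].$$

These functions are bounded and $\beta_n$-harmonic on $\Omega_n$. They converge on $\mathcal O$ to harmonic functions $H_i$. The walk leaves a disc of radius $R_n$ in expected time $o(L_n^2)$. Fact 2 therefore gives $H_i(z)\to\delta_{ij}$ as $z\to b_j$, so the $H_i$ are linearly independent.

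Vanishing to order at least $k+2$ at 0 imposes $2k+3$ linear conditions on a harmonic function. Some nonzero $H=\sum c_iH_i$ satisfies them. If the $c_i$ are scaled to be small, then

$$h_n=\cosh\kappa_n(x_1-y_{n,1})+\textstyle\sum_i c_ih_{n,i}$$

is positive. Now $u_n/(u_n(y_n)h_n)-1\to-H/(1+H)$, contradicting Proposition 1(a).

(b) Suppose the bound holds. Interior estimates give $\Delta F\to0$ at $b$. If $\chi>0$, then $U\to0$ at $b$. The singularity is then removable, and the strong minimum principle is violated.

So $\chi=0$ and $F$ is harmonic. On compact sets, $h_n=\cosh\kappa_n(x_1-y_{n,1})$ equals $1+O(R_n^2/L_n^2)$. Equation 4 then gives $u_n/h_n-u_n=o(M_n)$. Thus Proposition 1(a) applies to $F-F(b)$. Its leading term has degree at least $k+2$ in $\zeta$, a contradiction.

(c) See the Appendix. ∎

**Proposition 3.** (No lingering) If $1\le r\le s(y)/4$, a greedy route contains at most $C_kr$ cells of $B(y,r)$, counting all visits. See the Appendix for the proof.

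Call $y$ *$N$-slow* if no neighbor has value above $\big(1+\frac1{Ns(y)}\big)u(y)$.

**Proposition 4.** (Slow cells) There are integers $N,N'\ge4$, depending only on $k$, with the following properties.

(a) Let $y$ be ordinary and $N$-slow, with $s(y)\ge N$. Let $c_i$ be a multiple of $L/N$ nearest to the coordinate $y_i$. For $i=1$ or $i=2$, $y$ is the center of a pass of $u/\cosh\kappa(x_i-c_i)$ with margin in $\{1,\frac12,\dots,\frac1N\}$.

(b) Suppose $s(y)<N$ and $y$ is farther than $N'$ from every marked cell. Then $N'$ greedy steps from $y$ multiply $u$ by at least $1+1/N'$.

*Proof:* (a) Otherwise take a counterexample for each $N=n$, and blow up with $R_n=s(y_n)$. Slowness gives $\nabla U(0)=0$. The normalized ratios converge to $U/\cosh(2\mu z_i)$.

If $\mu=0$, this function is harmonic, and it is nonconstant by Proposition 2(a). If $\mu>0$, its Hessian at 0 has trace zero. The Hessians for $i=1,2$ differ, so one of them is nonzero.

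In both cases, for some $i$, the logarithm of the limit is $\operatorname{Re}(\alpha z^j)+o(|z|^j)$ with $\alpha\ne0$ and $j\ge2$. Four consecutive extremal rays give a pass of some fixed margin $1/n_0$ for all large $n$. This is a contradiction.

(b) Otherwise take a counterexample for each $N'=n$. Each step gains a factor $1/\beta_n$, so $\beta_n\to1$, and eventually $\rho(y_n)<N$. Translate $y_n$ to 0 and take pointwise limits on the lattice. The limiting cliff is infinite, because the marked cells recede. On the limiting safe component of 0, $u_n/u_n(0)$ tends to a harmonic function $U$, which we extend by zero.

Call a cell *flat* if $U=1$ at it and at its four neighbors. Along the limiting route $U=1$, and no neighbor has a larger value, so all its cells are flat. The flat component $Z$ containing the route is infinite and has infinite complement. Hence infinitely many cells outside $Z$ are adjacent to it. Each of them has $U=1$, a higher neighbor and a lower neighbor.

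Choose $2k+3$ such cells, and a finite connected subset of $Z$ adjacent to all of them. Apply Fact 4 to $v_n=u_ne^{-\kappa_nx_1}/u_n(0)$, which tends to $U$. For some $\eta>0$ and all large $n$, the higher neighbors connect to $g$ within $\{v_n>1+\eta\}$. The lower neighbors connect to the cliff within $\{v_n<1-\eta\}$, and three of them reach the same component. This yields three disjoint connected sets, each adjacent to the same three cells outside them. That is a planar $K_{3,3}$ minor, which is impossible. ∎

### 3.2 How safe are the routes, and how long?

Let $a$ be the larger of 1 and the smallest diameter of an island, with $a=\infty$ if there is none. Put

$$\Lambda=1+\log^+\big(\max\nolimits_\Omega\ell\,/\,a\big)\le1+\log L .$$

If no island has diameter below $L$, then $\Lambda=1$. For a fixed polygonal floor plan, $\Lambda$ stays bounded as the grid is refined, whatever $p$ and $\gamma$ are.

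**Theorem 1:** In a world with at most $k$ islands, for all $p\ge1$ and $0<\gamma<1$, every greedy route from $x$ satisfies

$$W(\Gamma)\le C_k\big(W^*(x)+\Lambda\big).$$

*Proof:* Let $u^*=\max\{u(y):|y-g|\ge\ell(g)/4\}$ and $G=1+\log^+(u^*/u(x))$. An ordinary cell $y\ne g$ has $\ell(y)\le3|y-g|$. Hence $\ell(g)\le4|y-g|$, and $u(y)\le u^*$.

*The route has diameter at most $CLG$.* Suppose $y\in\Gamma$ lies to the right of the column $g_1+\lceil L\rceil$. Fact 4, with $h=e^{-\kappa x_1}$, gives a cell $z$ of that column with

$$u(x)\le u(y)\le u(z)e^{-\kappa(y_1-z_1)}\le u^*e^{-\kappa(y_1-z_1)}.$$

So $y_1-z_1\le G/\kappa$. The other three directions are alike.

*Ordinary cells.* We show that

$$\sum_{y\in\Gamma\setminus\{g\}\text{ ordinary}}\frac1{s(y)}\le C_kG.\tag{5}$$

A step from a cell that is not $N$-slow raises $\log u$ by at least $1/(2Ns)$. These cells contribute at most $2N(G+\log8)$.

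Among the cells with $s<N$, at most $C_k$ are within $N'$ of a marked cell. Proposition 4(b), applied to every $N'$th one of the rest, bounds their number by $C_kG$.

The remaining cells are centers of passes, by Proposition 4(a). By the diameter bound, only $C_kG$ different ratios are involved, with at most $N$ margins each. Vitali's covering lemma gives disjoint discs $B(y,s(y)/20)$, centered at such cells, whose fivefold enlargements cover all such cells. There are at most $C_kG$ of these discs, by Proposition 1(b). Each enlargement contributes at most $C_k$, by Proposition 3. This proves Equation 5.

*Exceptional cells.* Those with $r\le s<2r$ lie within $4r$ of the marked cells. For $r\ge4$, they are covered by $C(k+1)$ discs of radius $r/4$ centered at such cells. Proposition 3, or direct counting if $r<4$, gives

$$\#\{y\in\Gamma\text{ exceptional}: r\le s(y)<2r\}\le C_kr.\tag{6}$$

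If an exceptional $y$ has $\rho(y)\le3s(y)$, then some island has diameter below $s(y)$, so $a\le s(y)\le\max\ell$. Summing over dyadic $r$, these cells add at most $C_k\Lambda$ to the exposure.

Otherwise $s(y)=\max(1,|y-g|)$ and $\rho(y)>3s(y)$. This gives $s(y)\le\ell(g)\le2\ell(y)$, so these cells add at most $C_k$. Altogether $W(\Gamma)\le C_k(G+\Lambda)$.

*Finally, $G\le C(W^*(x)+1)$.* If $\ell(g)\le20$, then $s\ge c\ell$ everywhere. Sum Equation 3 along a route of least exposure and use $u^*\le1$.

If $\ell(g)>20$, sum only until that route first enters $B(g,\ell(g)/4+1)$. Before then $s\ge\ell/5$, so it suffices to show that $u\ge cu^*$ on this disc. Since $u$ increases along greedy routes, $u^*$ is attained in the ring $\ell(g)/4\le|y-g|\le\ell(g)/4+1$. Fact 1 gives $u\ge cu^*$ all around the ring. The descending paths of Fact 4, with $h=e^{\kappa x_1}$, extend the bound to its interior. ∎

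**Corollary 1(a):** Suppose some route of $n$ steps from $x$ keeps clearance at least $R$, and let $r\le R\le L$. Then a greedy route from $x$ takes at most $C_kr(n/R+\Lambda)$ steps within distance $r$ of the cliff.

*Proof:* Each such step adds at least $1/r$ to the exposure, and $W^*(x)\le n/R$. ∎

**Theorem 2:** In a world with at most $k$ islands, every greedy route from $x$ satisfies

$$|\Gamma|\le\frac{C_k}{\sqrt{1-\gamma^p}}\;d(x).$$

*Proof:* Since $s\le L$, Equations 5 and 6 give $|\Gamma|\le C_kLG$. Since $u^*\le1$, we have $G\le1+d(x)\log8$. ∎

**Theorem 3:** For every sufficiently large $L$:

(a) There is a world with one island, and a start $x\ne g$, from which every greedy route has $|\Gamma|\ge cL\,d(x)$.

(b) There is a world with many islands, and a start $x$, from which every greedy route has $W(\Gamma)\ge c\,\frac{L}{\log L}\,(W^*(x)+\Lambda)$.

*Proof:* (a) Let $w=\lceil L\rceil$, $x=(0,0)$, $g=(n,0)$ and $H=\lfloor c_0nL\rfloor$, with $n$ large. The safe cells are the *ridge* $\{(t,0):0\le t\le n\}$, the cells $(0,1)$ and $(n,1)$, and a *road*. The road consists of the cells within sup-distance $w$ of the polygonal line

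$$(0,w+2)\to(0,H)\to(n,H)\to(n,w+2).$$

There is one island, and $d(x)=n$.

On the ridge, $2^{-t}u(x)+2^{t-n}$ is a supersolution of Equation 1. So $u(1,0)\le u(x)/2+2^{1-n}$. Summing Equation 3 along the middle of the road gives

$$u(x)\ge\exp\big(-C(w+(H+n)/L)\big).$$

This exceeds $2^{2-n}$ if $c_0$ is a small absolute constant and $L$ and $n$ are large. Then $u(1,0)<u(x)$. The robot takes the road and needs at least $H-w$ steps.

(b) The world is an open field with two parallel rows of one-cell pits, about $4\log L$ apart. A robot that starts between the rows stays there, although it could step out into the field. See the Appendix. ∎

Theorems 2 and 3(a) show that the worst-case slowdown has order exactly $(1-\gamma^p)^{-1/2}$ for each fixed $k\ge1$. Theorem 3(b) shows that the constant in Theorem 1 must depend on $k$.

## 4 Discussion

Theorem 1 gives the index $p$ a meaning as an exchange rate. Up to constants, one step beside the cliff costs as much as $L$ steps in the open. Hard DP has no such guarantee. In the world of Theorem 3(a) with $H=n$, its route has exposure $n$, while $W^*=O(L+n/L)$.

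The results also apply to Singh's exponential operator $H_\lambda$. Take the undiscounted task with payoff $-1$ per step, value 0 at the goal and value $-\infty$ on the cliff. Then $e^{\lambda V}$ solves Equation 1 with $\beta=e^{-\lambda}$.

A fixed world has finitely many routes without repeated cells. Letting $\beta\to1$ therefore gives Theorem 1, with $\ell=\rho$, for the harmonic planner of [5] under at least one way of breaking ties.

The constants $C_k$ come from compactness arguments and are not explicit. I have not determined their growth with $k$, or whether the logarithm in $\Lambda$ can be reduced. The proofs use planarity and deterministic moves throughout.

## 5 Conclusion

Among a bounded number of planar obstacles, soft DP provides the caution it was designed for. Its routes approximately minimize clearance-weighted length, although the payoffs never mention clearance. The worst-case slowdown is the square root of the one suggested by the standard bound. Among many small obstacles the same algorithm can be needlessly exposed.

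## Appendix

***Proof* for Proposition 2(c):**

The method is a rescaling argument in the style of Zalcman [17].

*Step 1: a weighted maximum.* First let $R_n=s(y_n)$. If part (a) applies, take $F=U-1$. So assume that $\mu=0$ and all cliff limits are points.

Form a graph on the exceptional cells by joining $z$ and $z'$ when

$$|z-z'|\le\max\{1,\tfrac12\min(s(z),s(z'))\}.$$

Joined cells have scales within a factor 2. Let $D$ be the graph distance from $y_n$. On any compact subset of $\mathcal O$, all cells are eventually exceptional and $D$ is bounded.

Let $m(z)$ be the maximum of $|\nabla u|$ on $B(z,s(z)/2)$. For an integer $A\ge2$, choose $z_n$ in the graph component of $y_n$ to maximize $m(z)A^{-D(z)}$. Then

$$m(z)\le A^{D(z)-D(z_n)}m(z_n).\tag{7}$$

If $D(z_n)$ is bounded along a subsequence, $M_n=R_nm(z_n)$ gives a nonconstant profile on $\mathcal O$. By analyticity it is nonconstant on the unit disc, and we are done. Assume instead that $D(z_n)\to\infty$ for every $A$. Pass to a diagonal subsequence on which the limits below exist for every $A$.

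*Step 2: rapid decay.* Blow up at $z_n$ with radius $s(z_n)$. If that radius stays bounded, take pointwise limits on the lattice instead.

A shortest graph path from $z_n$ to $y_n$ converges to an infinite sequence $z^0,z^1,\dots$. Such a path has at most $C_k$ cells in each dyadic range of scales, because the exceptional cells of that range are covered by $C_k$ cliques. Hence the rescaled scale of $z^j$ tends to $0$ or to $\infty$. It lies between $2^{-j}$ and $2^j$.

In the first case, $z^j$ tends to a limit $b$ of marked cells, and eventually $s(z^j)\le|z^j-b|\le2s(z^j)$. In the second case put $b=\infty$. Then $|z^j|$ is comparable to $s(z^j)$, with $|z^j|\le2s(z^j)+O(1)$, and $s(z_n)/L_n\to0$. Only the second case can occur on the lattice.

No nondegenerate cliff limit contains $b$, since otherwise $z^j$ would be ordinary for large $j$. For the same reason, in the lattice case the limiting cliff is finite. So each annulus sufficiently near $b$ eventually consists of exceptional cells. The annulus on which $|\zeta|$ is comparable to $|\zeta(z^j)|$ is within bounded graph distance of $z^j$.

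There is a nonconstant limit $F$ with normalization $M_n\ge c\,s(z_n)m(z_n)$, where $c$ may depend on the sequence. If part (a) applies at $z_n$, or if the lattice limit has a cliff cell, take $M_n=u_n(z_n)$. Otherwise all cells in compact sets are eventually exceptional, and Equation 7 permits $M_n=s(z_n)m(z_n)$.

Since $D(z^j)=D(z_n)-j$, Equation 7 gives $|\nabla F|=O(A^{-j})$ on the $j$th annulus. Since $|\zeta(z^j)|\ge c2^{-j}$,

$$|\nabla F|=O\big(|\zeta|^{\log_2A}\big).\tag{8}$$

For $A\ge2^{k+3}$ this contradicts part (b), except in the lattice case.

*Step 3: the lattice case.* For infinitely many $A$, $z_n$ stays at bounded distance from the same marked cell. The corresponding limits are nonconstant limits of the same functions, so they agree up to an affine change of values. By Equation 8, $f=F-F(\infty)$ therefore decays faster than every power.

Away from the goal and the finite cliff, $(P-I)F$ is constant, because the differences of $F$ are harmonic. By decay this constant is zero. So $\nu=(P-I)f$ has finite support. Summation by parts shows that $\nu$ annihilates every discrete harmonic polynomial.

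Let $E$ be the potential kernel, which satisfies $(P-I)E=\delta_0$. Applying Fact 3 to $E(z-\cdot)$ shows that $(E*\nu)(z)=0$ for all distant $z$. The harmonic function $f-E*\nu$ tends to zero at infinity, so it vanishes. Thus $f$ has finite, nonempty support.

Consider the cell just above a highest point of this support, and the cell just below a lowest point. Both have $f=0$ and $\nu\ne0$. One of them is not the goal, so it is a cliff cell. Then $u_n/u_n(z_n)$ tends to 0 at distant safe cells. This contradicts the factor-8 bound between adjacent safe cells, and settles the case $R_n=s(y_n)$.

*Step 4: smaller radii.* If $R_n/s(y_n)$ does not tend to 0, restrict the profile just found. Otherwise choose $r_n\in[R_n,s(y_n)/2]$ to maximize

$$r^{-(k+3)}\max_{B(y_n,r)}|\nabla u_n|.$$

There is a nonconstant profile at radius $r_n$. This follows from maximality if $r_n/s(y_n)\to0$, and from the case already settled otherwise.

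If $r_n/R_n\to\infty$, maximality gives $|\nabla F|=O(|z|^{k+3})$, contrary to part (b). So $r_n/R_n$ is bounded along a subsequence, and restricting this profile finishes the proof. ∎

***Proof* for Proposition 3:**

The use of compactness across scales follows a pattern familiar from work on nodal sets, such as [11].

Suppose the claim fails. In the $n$th counterexample, choose an admissible disc $B(y_n,r_n)$ that maximizes the number of route cells divided by the radius. Call this quotient $\Theta_n$, so that $\Theta_n\to\infty$. Routes repeat no cell, so $r_n\to\infty$.

Put $R_n=4r_n$, and take a nonconstant profile $F$ from Proposition 2(c). On a compact subset of the unit disc, $u_n$ has oscillation $O(M_n)$. Since $u_n$ increases along the route, the increments of all steps taken there sum to $O(M_n)$. We cover $\{|z|\le1/4\}$ by neighborhoods of three kinds.

*Noncritical points.* Near such a point, every greedy increment is at least a constant times $M_n/R_n$. So there are $O(R_n)$ steps.

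*Isolated critical points.* Use discs whose radii sum to at most $1/16$. By maximality of $\Theta_n$, any fixed finite number of them contain at most $\Theta_nr_n/2$ route cells for large $n$.

*Non-isolated critical points.* Here $F$ is not harmonic, so $\Delta F>0$ by Equation 4. The Hessian is singular, so it is positive semidefinite of rank one. Take a small rectangle about the point, and an inner rectangle of half its size. A *visit* runs from an entry into the inner rectangle to the next exit from the outer one. We show that the visits take $O(R_n)$ steps in total.

Suppose first that $F_{11}$ and $F_{22}$ are both positive. The robot can always repeat its previous move. So during a visit, each increment exceeds the last by a constant times $M_n/R_n^2$. A visit of $t$ steps therefore gains at least a constant times $M_nt^2/R_n^2$. Also $t$ is at least a constant times $R_n$. The bound follows.

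Otherwise, by symmetry, only $F_{11}$ is nonzero. Put $\sigma=F_{11}M_n/R_n^2$. Give the outer rectangle half-width $\omega$ and half-height $20\omega$. For small $\omega$ and large $n$, the horizontal second differences of $u_n$ there are at least $0.9\sigma$, and the mixed differences have modulus at most $0.1\sigma$.

After a horizontal greedy step, repeating that step is then strictly best. Each visit is therefore a straight vertical run followed by a straight horizontal run, and takes $O(R_n)$ steps. A nonempty horizontal run continues to the side of the outer rectangle and gains a constant times $M_n$. So only $O(1)$ visits contain one.

Suppose two purely vertical visits leave through the top, first in column $i$ and later in column $j$. Both step north from every row of an interval $I$, where $|I|\ge10\omega R_n-2$ and $0<|i-j|\le\omega R_n$. Let $q_i(t)$ and $q_j(t)$ be their increments in row $t$. Each is at least the horizontal increment directed away from the other column. Hence

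$$q_i+q_j\ge0.9\sigma|i-j|\ge9|q_i-q_j|,$$

and so $q_i\ge q_j/2$.

Choose $t\in I$ to minimize $q_j$. Between $(i,t)$ and $(j,t)$, the route steps north from every row of $I$ in one of the two columns. With horizontal convexity this gives

$$\tfrac12|I|\,q_j(t)\le u_n(j,t)-u_n(i,t)\le|i-j|\,q_j(t),$$

which is impossible for large $n$. The bottom is treated alike, so there are $O(1)$ visits.

A finite subcover now gives $\Theta_nr_n\le\Theta_nr_n/2+O(r_n)$, contradicting $\Theta_n\to\infty$. ∎

***Proof* for Theorem 3(b):**

Let $w=\lceil2\log L\rceil$. Take the rectangle $|x_1|\le L$, $|x_2|\le2n$, and remove the cells $(\pm w,t)$ with $t$ odd. Start at $(0,0)$, and put the goal at $(0,2n)$. Travelling north in column $\lfloor L/2\rfloor$ shows that $W^*\le C(L+n/L)$.

Fix $L$ and let $n\to\infty$. The values of $u$ on the safe cells of an odd row are obtained from those two rows higher by a matrix of discounted hitting probabilities. These matrices converge, uniformly in rows $t\ge-1$, to one strictly positive matrix. Its row sums are at most $e^{-2\kappa}$, because $e^{\kappa x_2}$ is $\beta$-harmonic.

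By the Perron–Frobenius theorem, $u$, normalized locally, converges uniformly over rows $0,\dots,n$ to a solution of the form

$$e^{\lambda x_2}\big(f(x_1)+(-1)^{x_2}\tilde f(x_1)\big),\qquad\lambda\ge\kappa .$$

Here $f$ and $\tilde f$ are even, $f(0)>0$, and $|\tilde f|\le f$. For $|j|<w$, Equation 1 gives

$$f(j+1)+f(j-1)=(4/\beta-2\cosh\lambda)f(j),$$
$$\tilde f(j+1)+\tilde f(j-1)=(4/\beta+2\cosh\lambda)\tilde f(j).$$

The first coefficient is at most 2. So $f$ is concave on $[-w,w]$, and $f\le f(0)$ there. The second coefficient is at least 6, so $|\tilde f(j+1)|\ge3|\tilde f(j)|$ for $0\le j<w$. Hence $|\tilde f(0)|$ and $|\tilde f(1)|$ are at most $3^{1-w}f(0)\le3L^{-2}f(0)$.

At a cell of the central column, measure values in units of $e^{\lambda x_2}f(0)$. The northern neighbor has value at least $e^\kappa(1-3L^{-2})$, and the other neighbors have value at most $1+3L^{-2}$. Since $\kappa\ge c/L$, north is strictly best when $L$ is large.

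For large $n$, the robot therefore takes $n$ steps with clearance at most $w+1$. Thus $W(\Gamma)\ge n/(w+1)$, while $W^*+\Lambda\le Cn/L$. ∎
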